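\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_w}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}

\title{Learning to Bid in Uniform-Price Auctions:\\ The Bandit Regret Exponent Is $3/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidder takes part in $T$ uniform-price auctions for $K$ identical units, faces adversarial competing bids, and sees only their own allocation and the clearing price. The best known regret bound is $\widetilde O(K^{4/3}T^{2/3})$, and the exponent $2/3$ has been regarded as optimal. We show that the optimal exponent is $3/5$. For both standard pricing rules, we give an efficient algorithm with regret $\widetilde O(\min\{K^{6/5}T^{3/5},KT^{2/3}\})$ and prove a lower bound of $\Omega(KT^{3/5})$ for every $K\ge4$. The starting point is the unit-by-unit decomposition of utility in pay-as-bid auctions. We extend it to uniform pricing by adding a rebate that decomposes across price levels. The decomposition also gives regret $\widetilde O(K\sqrt T)$ when all bids, or all winning bids, are revealed, closing gaps of $K^{1/2}$ and $K^{3/2}$. As a by-product, we show that the tight welfare guarantee $1/2.1885$ for pure equilibria extends to no-regret bidders.
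\end{abstract}

\section{Introduction}

Uniform-price auctions are used to sell government debt, emission permits and electricity. Each bidder submits one bid per unit, the $K$ highest bids win, and all winners pay the same clearing price. A bid on an additional unit can raise the price of all the earlier units, so truthful bidding is not optimal. A bidder who participates repeatedly has to learn how far to shade each bid.

\citet{branzei} posed this as an online learning problem. In their bandit model, the bidder sees only their allocation and the price. They proved regret bounds of $\widetilde O(K^{7/4}T^{3/4})$ and $\Omega(K\sqrt T)$ and left the optimal rate open. \citet{potfer24} lowered the upper bound to $\widetilde O(K^{4/3}T^{2/3})$. Since $T^{2/3}$ is the optimal rate for posted prices and first-price auctions, it appeared to be the answer here too. We show that the clearing price carries enough information to do better.

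\subsection{Our Contributions}

\textbf{Decomposition.} Our approach comes from the work of \citet{gs} on pay-as-bid (PAB) auctions. They split utility into one small term per unit and place these terms on the edges of a directed acyclic graph (DAG). Bandit feedback then reveals every edge of the path played, and the edge weights are affine in the valuation. A common price seems to rule this out, because it couples the units. We observe that uniform-price utility is PAB utility plus a rebate, and that the rebate has one small term per \emph{price level} (Lemma~\ref{lem:decomp}).

\textbf{Full Information and Winning Bids.} The decomposition gives regret $\widetilde O(K\sqrt T)$ under both feedback models, which is optimal up to logarithms (Theorem~\ref{thm:rich}).

\textbf{Bandit Feedback.} Our main result is that the minimax regret is $\widetilde\Theta(T^{3/5})$ for every fixed $K\ge4$ (Theorems~\ref{thm:bandit} and~\ref{thm:lower}). The term of each unit depends on a single competing bid, and a suitable bid vector makes the price reveal that bid. Such probes are expensive, so we use them only to compare nearby bids. Our upper and lower bounds still differ by a factor of at most $K^{1/5}$, besides logarithms.

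\textbf{Welfare.} The same probes, used as deviations, determine the price of anarchy of mixed and coarse correlated equilibria (Theorem~\ref{thm:poa}).

\begin{table}[h]
\centering\small
\caption{Regret against adversarial competing bids, without logarithmic factors.}
\begin{tabular}{llll}
\toprule
Feedback & Best earlier upper bound & Our upper bound & Lower bound\\
\midrule
Full information & $K^{3/2}\sqrt T$ & $K\sqrt T$ & $K\sqrt T$ (known)\\
Winning bids & $K^{5/2}\sqrt T$ & $K\sqrt T$ & $K\sqrt T$ (known)\\
Bandit & $K^{4/3}T^{2/3}$ & $\min\{K^{6/5}T^{3/5},KT^{2/3}\}$ & $KT^{3/5}$ (new)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\textbf{Multi-unit Auctions.} The earlier full-information bounds in the table are from \citet{branzei}, and the other two upper bounds are from \citet{potfer24}. Both papers represent bids as paths. Our graph resembles that of \citet{potfer24}, but they place the whole utility on the component that sets the price, whereas we spread it along the path. For PAB auctions, the decomposition across units goes back to \citet{galgana}. Payoffs written as integrals along a bid curve appear in \citet{anderson}.

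\textbf{Earlier $T^{2/3}$ Lower Bounds.} A first-price auction with win/loss feedback has regret $\Omega(T^{2/3})$ \citep{kl,balseiro}, and \citet{potfer24} obtain their lower bound from this case. It arises only if the price is the last accepted bid \emph{and} is hidden from a bidder who wins nothing. Our upper bound covers the other three combinations of pricing rule and disclosure.

For i.i.d.\ competing bids, \citet{potfer25} exploit the fact that the price reveals competing bids lying between the bidder's own. They report a worst-case rate of $\widetilde\Theta(T^{2/3})$ for both uniform-price and PAB auctions. Insofar as that lower bound is asserted for one of our three combinations, it contradicts Theorem~\ref{thm:bandit}. Section~\ref{sec:bandit} explains why the usual hard instances become easy.

\textbf{Online Learning Tools.} Our learner is Component Hedge \citep{koolen} with a weighted entropy, as in \citet{bubeck}. We also use a second-order correction of the losses \citep{hazan}, implicit exploration \citep{kocak}, and an estimator for one-sided feedback \citep{cesa}. \citet{han} used the fact that rounding a bid upward costs little to control fine scales in first-price auctions.

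\textbf{Price of Anarchy.} For bidders with diminishing marginal values who do not overbid, \citet{birmpas} showed that the pure price of anarchy is $2.1885$. To our knowledge, the best earlier bound for mixed equilibria is $3.1462$ \citep{keijzer}.

\section{Model}

\textbf{Notations.} We use $[n]=\{1,\dots,n\}$, $y^+=\max(y,0)$, and $|S|$ for the length of a set $S\subseteq\mathbb R$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

\subsection{Uniform-Price Auctions}

The bidder has marginal values $1\ge v_1\ge\dots\ge v_K\ge0$ and submits a vector $\bb$ with $1\ge b_1\ge\dots\ge b_K\ge0$. Their \emph{demand} at price $\theta>0$ is $d(\theta)=\#\{j:b_j\ge\theta\}$. The $K+1$ highest competing bids, padded with zeros if necessary, are $\beta_0\le\beta_1\le\dots\le\beta_K$. We set $\beta_{K+1}=\infty$.

\textbf{Allocation and Payment Rule.} The $K$ highest bids win. Except in Section~\ref{sec:welfare}, ties favor the bidder, who therefore wins unit $j$ if and only if $b_j\ge\beta_j$. Let $x$ be the number of units won. The price $p$ is the $(K+1-\kappa)$-th highest bid, where $\kappa=0$ for the \emph{first rejected bid} rule and $\kappa=1$ for the \emph{last accepted bid} rule. Under both rules, winning bids are at least $p$ and losing bids are at most $p$. The utility is
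\[
u(\bb)=\sum_{j\le x}(v_j-p).
\]
We have $p<\theta$ exactly when at most $K-\kappa-d(\theta)$ competing bids are at least $\theta$. In other words,
\begin{equation}\label{eq:price}
p<\theta\iff\beta_{d(\theta)+\kappa}<\theta .
\end{equation}
Since $p$ is an order statistic, raising every bid by at most $\delta$ raises $p$ by at most $\delta$.

\subsection{Problem Statement}

The auction is repeated for $T\ge3$ rounds. An adversary fixes all competing bids in advance, and $u_t$ denotes the utility function of round $t$. After submitting $\bb^t$, the bidder observes $(x,p)$ under \emph{bandit} feedback. Under \emph{winning-bid} feedback they also observe the winning bids, and under \emph{full information} they observe all bids.

\textbf{Performance Metric.} The baseline is the best fixed real bid vector:
\[
\Reg(T)=\sup_{\bb}\sum_{t=1}^Tu_t(\bb)-\E\sum_{t=1}^Tu_t(\bb^t).
\]

\section{Full Information and Winning Bids}

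\subsection{Offline Setting}

Let $f_j(a)=(v_j-a)\ind{a\ge\beta_j}$ be the PAB utility of bidding $a$ on unit $j$.

\begin{lemma}\label{lem:decomp}
For every bid vector $\bb$,
\[
u(\bb)=\sum_{j=1}^Kf_j(b_j)+\sum_{j=1}^K(b_j-p)^+
=\sum_{j=1}^Kf_j(b_j)+\int_0^1d(\theta)\,\ind{\theta>\beta_{d(\theta)+\kappa}}\,\mathrm d\theta .
\]
\end{lemma}

We call the second term the \emph{rebate}. Its integrand at $\theta$ depends on $\bb$ only through $d(\theta)$.

\begin{example}
Let $\kappa=0$, $\vv=(1,0.9,0.6)$, $\bb=(0.8,0.6,0.2)$ and $(\beta_1,\beta_2,\beta_3)=(0.1,0.5,0.7)$. The bidder wins two units at price $0.5$, so $u(\bb)=0.9$. The PAB utility is $0.5$. The rebate collects $1\cdot0.2$ on $(0.6,0.8]$ and $2\cdot0.1$ on $(0.5,0.6]$.
\end{example}

\subsubsection{Constructing the DAG}

Fix integers $L\in[K]$ and $N\ge n:=\lceil K/L\rceil$. Split the units into consecutive blocks $I_1,\dots,I_n$ of size $L$, the last possibly smaller. Let $c_i$ be the largest multiple of $1/N$ that is at most $\min_{j\in I_i}v_j$. Let $\mathcal B$ be the set of bid vectors that are constant on each block $I_i$, with a value that is a multiple of $1/N$ and at most $c_i$.

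\begin{lemma}\label{lem:round}
For every bid vector $\bb$ there is $\bb'\in\mathcal B$ such that $u(\bb')\ge u(\bb)-K/N-(L-1)$ for all competing bids.
\end{lemma}

\underline{Nodes.} The nodes are the pairs $(i,m)$ with $0\le i\le n$ and $0\le m\le N$. The source is $(0,N)$ and the destination is $(n,0)$.

\underline{Edges and weights.} Each edge $e$ has a scale $w_e$ and a loss $\ell(e)\in[0,1]$.
\begin{itemize}
\item For $a=m/N\le c_i$, the \emph{bid edge} $[i,a]$ goes from $(i-1,m)$ to $(i,m)$. It means that block $I_i$ bids $a$. We set
\[
w_e=L,\qquad \ell(e)=1-\frac1L\sum_{j\in I_i}f_j(a).
\]
\item The \emph{demand edge} from $(i,m)$ to $(i,m-1)$ means that the demand on $\Theta_m=(\frac{m-1}N,\frac mN]$ is $d=\min(iL,K)$. We set
\[
w_e=\frac KN,\qquad \ell(e)=1-\frac{dN}K\,\bigl|\{\theta\in\Theta_m:\theta>\beta_{d+\kappa}\}\bigr| .
\]
\end{itemize}
We delete all edges that lie on no source--destination path. The paths are the staircases traced by the vectors in $\mathcal B$, so we identify $\bb\in\mathcal B$ with the indicator vector of its path. Writing $\ip yz=\sum_ew_ey(e)z(e)$, Lemma~\ref{lem:decomp} becomes
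\begin{equation}\label{eq:path}
\ip\bb\ell=nL+K-u(\bb).
\end{equation}

\underline{Layers.} A \emph{layer} consists of the bid edges of one block, or the demand edges of one interval $\Theta_m$. A layer has at most $N+1$ edges, and every path uses exactly one of them. Hence a unit flow restricts to a probability distribution on each layer. The scales of the layers add up to $nL+K\le3K$.

\subsection{Online Setting}

\textbf{Overview of the Algorithm.} Given loss estimates $\widehat\ell_1,\dots,\widehat\ell_{t-1}$, the bidder computes
\begin{equation}\label{eq:ftrl}
\mu_t=\arg\min_{\mu\text{ a unit flow}}\ \sum_{t'<t}\ip\mu{\widehat\ell_{t'}}+\frac1\eta\sum_ew_e\,\mu(e)\log\mu(e).
\end{equation}
The entropy term makes $\mu_t$ positive on every edge. To \emph{sample from $\mu_t$}, the bidder walks from the source and leaves each node along an edge chosen in proportion to its flow. The resulting path contains $e$ with probability $\mu_t(e)$. For all our parameter choices, \eqref{eq:ftrl} is a convex program with $O(T)$ variables. As usual, we treat its solution as exact.

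\begin{lemma}\label{lem:ftrl}
Let $\Lambda=\log(N+1)$. If $\eta\widehat\ell_t(e)\ge-1$ for all $t$ and $e$, then for every $\bb\in\mathcal B$,
\[
\sum_{t=1}^T\ip{\mu_t-\bb}{\widehat\ell_t}\le\frac{3K\Lambda}\eta+\eta\sum_{t=1}^T\ip{\mu_t}{\widehat\ell_t^{\,2}} .
\]
\end{lemma}

\begin{theorem}\label{thm:rich}
Under either pricing rule, sampling from \eqref{eq:ftrl} with suitable estimates gives
\begin{enumerate}
\item[(a)] $\Reg(T)\lesssim K\sqrt{T\log T}$ under full information;
\item[(b)] $\Reg(T)\lesssim K\sqrt T\log T$ under winning-bid feedback.
\end{enumerate}
Bound (a) also holds against the best map from valuations to bids when the valuations are drawn i.i.d.\ from an unknown distribution and observed before bidding.
\end{theorem}

Both bounds match the full-information lower bound $\Omega(K\sqrt T)$ of \citet{branzei} up to logarithmic factors.

\section{Bandit Feedback}\label{sec:bandit}

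For $0\le q\le K$, let $\vv^{[q]}=(v_1,\dots,v_q,0,\dots,0)$. We call the bid vector $\vv^{[j-\kappa]}$ the \emph{probe} for unit $j$.

\begin{lemma}\label{lem:observe}
After a bid $\bb\in\mathcal B$, bandit feedback determines $\ell(e)$ for every edge $e$ of $\bb$. After the probe for unit $j$, it determines $f_j(a)$ for every $a\in[0,v_j]$. If $\kappa=0$, both claims hold even when the price is hidden from a bidder who wins nothing.
\end{lemma}

\textbf{Key Idea.} We first give the intuition, for constant $K$ and i.i.d.\ competing bids with bounded densities. Divide $[0,1]$ into $H$ cells. Two bids in the same cell fare differently only when $\beta_j$ falls in that cell, which has probability $O(1/H)$. So $P$ probes compare them with error about $1/\sqrt{HP}$. It remains to choose among $H$ cells, which ordinary bandit feedback does with regret $\sqrt{HT}$. The total is
\[
P+\frac T{\sqrt{HP}}+\sqrt{HT},
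\]
which is $O(T^{3/5})$ for $H=T^{1/5}$ and $P=T^{3/5}$. The usual $T^{2/3}$ instances hide a bump of height and width $T^{-1/3}$ in a distribution function. About $T^{1/3}$ probes are enough to find such a bump.

An adversary may put $\beta_j$ in the same cell in every round. However, the competing bids cannot often cause large losses by lying just above the \emph{best} bid vector, since rounding that vector upward would then improve it. We use this fact in place of bounded densities.

\textbf{Overview of the Algorithm.} Let $N=H^2$. For a bid edge $[i,a]$, define $\bar a=\min(\lceil Ha\rceil/H,\,c_i)$. The bid edges of block $I_i$ with a common value of $\bar a$ form a \emph{cell}, so a block has at most $H+1$ cells. Each demand edge is a cell by itself. We write $C(e)$ for the cell of $e$, and $\mu_t(C)$ for the total flow in a cell $C$. For $j\in I_i$ and $e=[i,a]$, the gain from rounding upward in round $t$, and its average over the cell, are
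\[
\Delta_{t,j}(e)=f_{t,j}(\bar a)-f_{t,j}(a),\qquad
\Delta^{\mathrm{av}}_{t,j}(e)=\frac1{\mu_t(C(e))}\sum_{e'\in C(e)}\mu_t(e')\Delta_{t,j}(e').
\]
Ordinary rounds estimate the average loss of each cell. Probes estimate how each edge differs from that average. We also add a penalty proportional to $|\Delta_{t,j}|$, which moves the variance of the probes from the learner to the comparator.

\begin{algorithm}[h]
\caption{Uniform-Price Bidding (Bandit Feedback)}\label{alg:bandit}
\begin{algorithmic}[1]
\Require Integers $L,H$ and learning rate $\eta$. Set $N=H^2$, $\gamma=n/H^2$, $A=K/(L\gamma)$, $\lambda=4\eta A$.
\For{$t=1,\dots,T$}
\State Compute $\mu_t$ from \eqref{eq:ftrl}, set $\widehat\ell_t\equiv0$, and toss a coin with heads probability $\gamma$.
\If{tails}
\State Sample $\bb^t$ from $\mu_t$ and submit it.
\State For each edge $e'$ of $\bb^t$ and each $e\in C(e')$, set
$\widehat\ell_t(e)=\dfrac{\ell_t(e')}{(1-\gamma)\,\mu_t(C(e))}$.
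\Else
\State Draw $J$ uniformly from $[K]$ and submit the probe for unit $J$.
\State For each bid edge $e$ of the block containing $J$, set
\[
\widehat\ell_t(e)=A\bigl(\Delta_{t,J}(e)-\Delta^{\mathrm{av}}_{t,J}(e)+\lambda|\Delta_{t,J}(e)|\bigr).
\]
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bandit}
Let $\tau=T/\log T$, $L=\lceil K/\lfloor\tau^{1/3}\rfloor\rceil$, $H=\lceil2n^{2/5}\tau^{1/5}\rceil$ and $\eta=1/(24\sqrt{\tau H})$. Under bandit feedback and either pricing rule, Algorithm~\ref{alg:bandit} never bids above a marginal value and satisfies
\[
\Reg(T)\lesssim\min\bigl\{K^{6/5}T^{3/5}(\log T)^{2/5},\ KT^{2/3}(\log T)^{1/3}\bigr\}.
\]
For $\kappa=0$, this holds even when the price is hidden from a bidder who wins nothing.
\end{theorem}

Thus, for a bidder who sees only their own allocation and payment, the first rejected bid rule is strictly easier to learn than the PAB rule.

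\textbf{Lower Bound.} The price reveals a competing bid only if that bid lies in a gap between the bidder's own bids. We construct an instance in which a whole range of flat bids is optimal and every informative gap costs in proportion to its length.

\begin{theorem}\label{thm:lower}
Let $K\ge3+\kappa$ and $\vv=(1,\dots,1)$. For every algorithm with bandit feedback, some sequence of competing bids gives $\Reg(T)\gtrsim KT^{3/5}$. The bound already holds in expectation for i.i.d.\ competing bids.
\end{theorem}

\section{Welfare of No-Regret Bidders}\label{sec:welfare}

Now consider all bidders together, with $\kappa=0$ and arbitrary tie-breaking. Bidder $i$ has fixed nonincreasing marginal values $\vv_i$, and $W_i(q)=\sum_{j\le q}v_{i,j}$. As in \citet{birmpas} and \citet{gs}, \emph{no overbidding} means that $\sum_{j\le q}b_{i,j}\le W_i(q)$ for all $q$. The welfare of an allocation is $\sum_iW_i(x_i)$, and $\mathsf{OPT}$ is its maximum. Let $\rho\approx1.1885$ solve $\rho\log\frac\rho{\rho-1}=1+\rho$.

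\begin{theorem}\label{thm:poa}
Take any distribution over bid profiles without overbidding, with expected welfare $S$. Suppose that no bidder $i$ gains more than $\varepsilon_i\ge0$ in expectation by switching to a fixed bid $\vv_i^{[q]}$. Then
\[
\mathsf{OPT}\le(1+\rho)\Bigl(S+\sum_i\varepsilon_i\Bigr).
\]
\end{theorem}

The theorem applies to the empirical distribution of repeated play, with $\varepsilon_i$ a bound on average regret. \citet{birmpas} construct pure equilibria with $\mathsf{OPT}/S\to1+\rho$ as $K\to\infty$. Hence the mixed, correlated and coarse correlated prices of anarchy all equal $1+\rho\approx2.1885$.

\section{Conclusion}

Decomposing uniform-price utility across units and price levels determines the optimal regret exponent in $T$ under bandit feedback. It also determines the optimal dependence on $K$ under the two richer feedback models. Three questions remain open. The first is whether the factor $K^{1/5}$ between our bandit bounds can be removed. The second is the exact rate for the small values of $K$ that Theorem~\ref{thm:lower} excludes. The third is whether Theorem~\ref{thm:poa} extends to random valuations.

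\begin{thebibliography}{99}\small
\bibitem[Anderson and Philpott(2002)]{anderson} E.~Anderson and A.~Philpott. Optimal offer construction in electricity markets. \emph{Mathematics of Operations Research}, 2002.
\bibitem[Balseiro et~al.(2019)]{balseiro} S.~Balseiro, N.~Golrezaei, M.~Mahdian, V.~Mirrokni, and J.~Schneider. Contextual bandits with cross-learning. \emph{NeurIPS}, 2019.
\bibitem[Birmpas et~al.(2019)]{birmpas} G.~Birmpas, E.~Markakis, O.~Telelis, and A.~Tsikiridis. Tight welfare guarantees for pure Nash equilibria of the uniform price auction. \emph{Theory of Computing Systems}, 2019.
\bibitem[Br\^anzei et~al.(2023)]{branzei} S.~Br\^anzei, M.~Derakhshan, N.~Golrezaei, and Y.~Han. Learning and collusion in multi-unit auctions. \emph{NeurIPS}, 2023.
\bibitem[Bubeck et~al.(2017)]{bubeck} S.~Bubeck, N.~Devanur, Z.~Huang, and R.~Niazadeh. Online auctions and multi-scale online learning. \emph{EC}, 2017.
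\bibitem[Cesa-Bianchi et~al.(2017)]{cesa} N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
\bibitem[de~Keijzer et~al.(2013)]{keijzer} B.~de~Keijzer, E.~Markakis, G.~Sch\"afer, and O.~Telelis. Inefficiency of standard multi-unit auctions. \emph{ESA}, 2013.
\bibitem[Galgana and Golrezaei(2025)]{galgana} R.~Galgana and N.~Golrezaei. Learning in repeated multiunit pay-as-bid auctions. \emph{Manufacturing \& Service Operations Management}, 2025.
\bibitem[Golrezaei and Sahoo(2026)]{gs} N.~Golrezaei and S.~Sahoo. Learning to bid in discriminatory auctions with budget constraints. \emph{AISTATS}, 2026.
\bibitem[Han et~al.(2020)]{han} Y.~Han, Z.~Zhou, A.~Flores, E.~Ordentlich, and T.~Weissman. Learning to bid optimally and efficiently in adversarial first-price auctions. arXiv preprint, 2020.
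\bibitem[Hazan and Kale(2010)]{hazan} E.~Hazan and S.~Kale. Extracting certainty from uncertainty: regret bounded by variation in costs. \emph{Machine Learning}, 2010.
\bibitem[Kleinberg and Leighton(2003)]{kl} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve. \emph{FOCS}, 2003.
\bibitem[Koc\'ak et~al.(2014)]{kocak} T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos. Efficient learning by implicit exploration in bandit problems with side observations. \emph{NeurIPS}, 2014.
\bibitem[Koolen et~al.(2010)]{koolen} W.~Koolen, M.~Warmuth, and J.~Kivinen. Hedging structured concepts. \emph{COLT}, 2010.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Potfer et~al.(2024)]{potfer24} M.~Potfer, D.~Baudry, H.~Richard, V.~Perchet, and C.~Wan. Improved learning rates in multi-unit uniform price auctions. \emph{NeurIPS}, 2024.
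\bibitem[Potfer and Perchet(2025)]{potfer25} M.~Potfer and V.~Perchet. Comparing uniform price and discriminatory multi-unit auctions through regret minimization. \emph{NeurIPS}, 2025.
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:decomp}}

Write $v_j-p=(v_j-b_j)+(b_j-p)$ for each $j\le x$. Since $b_j\ge p$ for $j\le x$ and $b_j\le p$ for $j>x$, summing gives the first equality. Next,
\[
\sum_j(b_j-p)^+=\int_0^1\sum_j\ind{p<\theta\le b_j}\,\mathrm d\theta=\int_0^1d(\theta)\ind{\theta>p}\,\mathrm d\theta,
\]
and \eqref{eq:price} gives the second. \qed

\subsection{Proof of Lemma~\ref{lem:round}}

For $j\in I_i$, let $j^+=\max I_i$ and set $b'_j=\min\{(\lfloor Nb_{j^+}\rfloor+1)/N,\ c_i\}$. Then $\bb'\in\mathcal B$. Fix the competing bids, let $(x,p)$ be the outcome of $\bb$, and let $p'$ be the price under $\bb'$. Since $b'_j\le b_j+1/N$, we have $p'\le p+1/N$.

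Put $y_j=(v_j-p)^+$ for $j\le x$ and $y_j=0$ for all $j>x$. This sequence is nonincreasing, lies in $[0,1]$, and has sum at least $u(\bb)$. We claim that unit $j$ contributes at least $y_{j^+}-1/N$ to $u(\bb')$.

Every contribution is nonnegative because $b'_j\le v_j$, so we may assume $y_{j^+}\ge1/N$. Then $j^+\le x$, $b_{j^+}\ge p$, and $c_i>v_{j^+}-1/N\ge p$. Hence $b'_j>p\ge\beta_x\ge\beta_j$. So $\bb'$ wins unit $j$, with surplus $v_j-p'\ge y_{j^+}-1/N$. This proves the claim.

Finally, $y_{j^+}\ge y_{j+L-1}$, so $\sum_{j\le K}y_{j^+}\ge\sum_{j\le K}y_j-(L-1)$. \qed

\subsection{Proof of Lemma~\ref{lem:ftrl}}

Let $\Psi$ be the regularizer in \eqref{eq:ftrl} and $D_\Psi$ its Bregman divergence. The standard bound for follow-the-regularized-leader \citep[Chapter~28]{ls} is
\[
\sum_t\ip{\mu_t-\bb}{\widehat\ell_t}\le\Psi(\bb)-\Psi(\mu_1)+\sum_t\Bigl(\ip{\mu_t-\mu_{t+1}}{\widehat\ell_t}-D_\Psi(\mu_{t+1},\mu_t)\Bigr).
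\]
Here $\Psi(\bb)=0$. Each layer has entropy at most $\Lambda$, so $-\Psi(\mu_1)\le3K\Lambda/\eta$. Maximizing the $t$-th summand over all nonnegative vectors $\mu_{t+1}$, one edge at a time, bounds it by
\[
\frac1\eta\sum_ew_e\mu_t(e)\bigl(\exp(-\eta\widehat\ell_t(e))-1+\eta\widehat\ell_t(e)\bigr).
\]
The lemma follows from $\exp(-y)-1+y\le y^2$ for $y\ge-1$. \qed

\subsection{Proof of Theorem~\ref{thm:rich}}

Take $N=\lceil\sqrt T\rceil$ and $L=\lceil K/N\rceil$. By Lemma~\ref{lem:round}, restricting the comparator to $\mathcal B$ costs at most $2K\sqrt T$.

\textbf{Full information.} Use $\widehat\ell_t=\ell_t$ and $\eta=\sqrt{\Lambda/T}$. Since $\ip{\mu_t}{\ell_t^2}\le3K$, Lemma~\ref{lem:ftrl} and \eqref{eq:path} give $\Reg(T)\le6K\sqrt{T\Lambda}+2K\sqrt T$.

For i.i.d.\ valuations we use shared coefficients, following \citet{gs}. The losses of demand edges do not depend on $\vv$. The cumulative loss of $[i,a]$ is affine in $\vv$, with coefficients determined by the counts $\#\{t'<t:a\ge\beta^{t'}_j\}$. From these data the bidder can solve \eqref{eq:ftrl} for the current valuation, as if they had held it in every earlier round. The expected regret is then the average over $\vv$ of the regret for fixed $\vv$.

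\textbf{Winning bids.} Order each layer by increasing bid or increasing demand. We claim that the bidder learns the loss of every edge at or after the played edge in its layer.

For a bid edge, let $a\ge b_j$. If unit $j$ was won, then $a\ge\beta_j$. Otherwise $\beta_j$ is a winning bid and is observed. For a demand edge, let $d\ge d(\theta)$. If $\theta\le p$, then $\theta\le\beta_{d+\kappa}$ by \eqref{eq:price}. If $\theta>p$, all competing bids that are at least $\theta$ are observed, which decides whether $\theta>\beta_{d+\kappa}$. This proves the claim.

Let $O_t(e)$ indicate that the played edge is at or before $e$, and let $Q_t(e)$ be its probability under $\mu_t$. Use $\widehat\ell_t(e)=\ell_t(e)O_t(e)/(Q_t(e)+\eta)$. With $\E_t$ denoting expectation given the past,
\[
0\le\ell_t(e)-\E_t\widehat\ell_t(e)\le\frac\eta{Q_t(e)+\eta},\qquad
\E_t\widehat\ell_t(e)^2\le\frac1{Q_t(e)+\eta}.
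\]
In each layer, $\sum_e\mu_t(e)/(Q_t(e)+\eta)\le\int_0^1\mathrm dq/(q+\eta)=\log(1+1/\eta)$. So Lemma~\ref{lem:ftrl} bounds the regret against $\mathcal B$ by $3K\Lambda/\eta+6\eta KT\log(1+1/\eta)$. Take $\eta=T^{-1/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:observe}}

Along the played path, $f_j(b_j)=(v_j-b_j)\ind{j\le x}$, and $\ind{\theta>\beta_{d(\theta)+\kappa}}=\ind{\theta>p}$ by \eqref{eq:price}. This proves the first claim.

Under the probe for unit $j$, we have $d(\theta)=j-\kappa$ for all $\theta\in(0,v_j]$. By \eqref{eq:price}, $\min(p,v_j)=\min(\beta_j,v_j)$. Hence $f_j(a)=(v_j-a)\ind{a\ge p}$ for all $a\in[0,v_j]$.

Finally, let $\kappa=0$ and $x=0$, so that $p\ge b_1$. Then $d(\theta)\ind{\theta>p}=0$ for every $\theta$. After a probe we also have $p\ge v_1\ge v_j$, so $f_j$ vanishes on $[0,v_j]$. Neither conclusion needs the value of $p$. \qed

\subsection{Proof of Theorem~\ref{thm:bandit}}

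By Lemma~\ref{lem:observe}, the estimates can be computed from the feedback.

\textbf{Parameters.} We have $n\le\tau^{1/3}$, and therefore $2n\le H\le3n^{2/5}\tau^{1/5}\le3\tau^{1/3}$. It follows that $\gamma\le1/4$, $A\le n/\gamma=H^2$, and
\[
\lambda\le4\eta H^2=\tfrac16\sqrt{H^3/\tau}\le1 .
\]
Let $e=[i,a]$ and $j\in I_i$. If $a\ge\beta^t_j$, then $\Delta_{t,j}(e)=a-\bar a$. Otherwise $\Delta_{t,j}(e)=f_{t,j}(\bar a)\in[0,1]$. Thus
\begin{equation}\label{eq:delta}
-1/H\le\Delta_{t,j}(e)\le1 .
\end{equation}
In particular $\eta\widehat\ell_t(e)\ge-2\eta A\ge-1$, so Lemma~\ref{lem:ftrl} applies.

\textbf{Mean of the estimates.} Define $z_t(e)=\frac1L\sum_{j\in I_i}|\Delta_{t,j}(e)|$ for $e=[i,a]$, and $z_t(e)=0$ for demand edges. We claim that
\begin{equation}\label{eq:mean}
\E_t\widehat\ell_t=\ell_t+\lambda z_t .
\end{equation}
For a demand edge this is immediate. For $e=[i,a]$, the ordinary rounds contribute the $\mu_t$-average of $\ell_t$ over $C(e)$. Since $\gamma A/K=1/L$, the probes contribute
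\[
\frac1L\sum_{j\in I_i}\bigl(\Delta_{t,j}(e)-\Delta^{\mathrm{av}}_{t,j}(e)\bigr)+\lambda z_t(e).
\]
The difference $\ell_t(e)-\frac1L\sum_{j\in I_i}\Delta_{t,j}(e)=\ell_t([i,\bar a])$ is constant on the cell. So the first term in the display equals $\ell_t(e)$ minus the cell average of $\ell_t$. This proves \eqref{eq:mean}.

\textbf{Second moment.} Through the ordinary rounds, a cell with scale $w$ contributes at most $w/(1-\gamma)$ to $\E_t\ip{\mu_t}{\widehat\ell_t^{\,2}}$. Summing over cells gives at most
\[
\tfrac43\bigl(nL(H+1)+K(n+1)\bigr)\le6KH .
\]
Now consider the probe for unit $j$. Subtracting cell averages cannot increase the second moment under $\mu_t$. Using $(y+y')^2\le2y^2+2y'^2$, $\lambda\le1$ and $|\Delta_{t,j}|\le1$, we get
\[
\ip{\mu_t}{\widehat\ell_t^{\,2}}\le4LA^2\sum_e\mu_t(e)|\Delta_{t,j}(e)|,
\]
where $e$ ranges over the bid edges of the block of $j$. This probe has probability $\gamma/K=1/(LA)$. Summing over $j$ yields
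\begin{equation}\label{eq:second}
\eta\,\E_t\ip{\mu_t}{\widehat\ell_t^{\,2}}\le6\eta KH+4\eta A\ip{\mu_t}{z_t}=6\eta KH+\lambda\ip{\mu_t}{z_t}.
\end{equation}

\textbf{The comparator's penalty.} Let $\bb^*$ maximize $\sum_tu_t$ over $\mathcal B$, and let $\bar\bb$ be obtained by replacing each of its bids $a$ with $\bar a$. The caps $c_i$ are nonincreasing, so $\bar\bb\in\mathcal B$. Passing from $\bb^*$ to $\bar\bb$ lowers no bid and raises the price by at most $1/H$. So it lowers the rebate $\sum_j(b_j-p)^+$ by at most $K/H$. Let $e_j$ be the bid edge of $\bb^*$ in the block of $j$. Lemma~\ref{lem:decomp} gives
\[
\sum_{j=1}^K\Delta_{t,j}(e_j)\le u_t(\bar\bb)-u_t(\bb^*)+\frac KH .
\]
By \eqref{eq:delta}, $|\Delta_{t,j}|\le\Delta_{t,j}+2/H$. Summing over $t$ and using the optimality of $\bb^*$,
\begin{equation}\label{eq:self}
\sum_{t=1}^T\ip{\bb^*}{z_t}=\sum_{t=1}^T\sum_{j=1}^K|\Delta_{t,j}(e_j)|\le\frac{3KT}H .
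\end{equation}

\textbf{Regret Analysis.} Take expectations in Lemma~\ref{lem:ftrl} and substitute \eqref{eq:mean} and \eqref{eq:second}. The terms $\lambda\ip{\mu_t}{z_t}$ appear on both sides and cancel. By \eqref{eq:self} and $\lambda\le4\eta H^2$,
\[
\E\sum_t\ip{\mu_t-\bb^*}{\ell_t}\le\frac{3K\Lambda}\eta+6\eta KHT+\lambda\sum_t\ip{\bb^*}{z_t}\le\frac{3K\Lambda}\eta+18\eta KHT .
\]
A probe has nonnegative utility and a path has utility at most $K$, so probing costs at most $\gamma KT$ in expectation. With \eqref{eq:path} and Lemma~\ref{lem:round},
\[
\Reg(T)\le\frac{3K\Lambda}\eta+18\eta KHT+\frac{(n+1)KT}{H^2}+(L-1)T .
\]
Since $\Lambda\lesssim\log T$, each of the first three terms is $\lesssim KTn^{1/5}\tau^{-2/5}$. If $K\le\tau^{1/3}$, then $L=1$ and $n=K$. Otherwise $n\le\tau^{1/3}$ and $L-1\le2K\tau^{-1/3}$. In both cases,
\[
\Reg(T)\lesssim KT\min\{K^{1/5}\tau^{-2/5},\ \tau^{-1/3}\},
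\]
which is the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{The base instance.} Let $K'=K-\kappa\ge3$, $s=\lfloor K'/3\rfloor$ and $r=s/(K'-s)$. Then $s\ge K/6$ and $r\in[\frac14,\frac12]$. Define two distribution functions on $[0,1]$ by $F(1)=G(1)=1$ and
\[
F(\theta)=\tfrac54-\bigl(1-\min(\theta,\tfrac14)\bigr)^r,\qquad G(\theta)=F(\theta)-\tfrac18\qquad(0\le\theta<1).
\]
On $[0,1)$ we have $\frac14\le F\le\frac25$. On the window $R=(0,\frac14)$ we have $F'\ge\frac14$. The function $y(\theta)=(1-\theta)F'(\theta)$ equals $r(\frac54-F)\le\frac12$ on $R$ and vanishes on $(\frac14,1)$.

In each round, draw $\xi$ uniformly from $(0,1)$ and take the quantiles $Z=F^{-1}(\xi)\le Y=G^{-1}(\xi)$. Set
\[
\beta_j=0\quad(j\le s),\qquad\beta_j=Z\quad(s<j\le2s),\qquad\beta_j=Y\quad(2s<j\le K).
\]
For a bid vector $\bb$, put $l=b_{2s+1-\kappa}$ and $h=b_{s+1-\kappa}$. The bids $b_{s+1},\dots,b_{2s}$ lie in $[l,h]$. Moreover, $s<d(\theta)+\kappa\le2s$ if and only if $\theta\in(l,h]$.

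\textbf{Gaps are costly.} Let $F_j$ be the distribution function of $\beta_j$, with $F_{K+1}=0$. By Lemma~\ref{lem:decomp}, the expected utility is
\begin{equation}\label{eq:U}
U_0(\bb)=\sum_{j=1}^K(1-b_j)F_j(b_j)+\int_0^1d(\theta)F_{d(\theta)+\kappa}(\theta)\,\mathrm d\theta .
\end{equation}
Each function $(1-\theta)F_j(\theta)$ is absolutely continuous on $[0,1]$. So, with $U^*=\sum_{j=1}^KF_j(0)$,
\[
U_0(\bb)=U^*+\int_0^1\Gamma_\theta(d(\theta))\,\mathrm d\theta,\qquad
\Gamma_\theta(d)=\sum_{j=1}^d\bigl((1-\theta)F_j'-F_j\bigr)+dF_{d+\kappa}.
\]
Let $\Gamma^0_\theta(d)$ be the same expression with $F_d$ in place of $F_{d+\kappa}$. Then
\[
\Gamma^0_\theta(d)=\begin{cases}
0,&d\le s,\\
(d-s)y-s(1-F),&s<d\le2s,\\
(d-s)y-s(\frac54-F),&d>2s.
\end{cases}
\]
For $s<d\le2s$, this is at most $s(\frac F2-\frac38)\le-\frac s8$. For $2s<d\le K'$, it is at most $0$, with equality when $d=K'$ and $\theta\in R$.

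We have $\Gamma_\theta\le\Gamma^0_\theta$, with equality unless $\kappa=1$ and $d\in\{s,2s,K\}$. When $\kappa=1$, we also have $\Gamma_\theta(s)=-s(1-F)\le-\frac s8$ and $\Gamma_\theta(K)\le y-KG\le\frac12-\frac K8\le0$. So $\Gamma_\theta(d)\le0$ for all $d$, and $\Gamma_\theta(d)\le-\frac s8$ whenever $s<d+\kappa\le2s$. Hence
\begin{equation}\label{eq:cost}
U_0(\bb)\le U^*-\tfrac s8\,(h-l).
\end{equation}
For $a\in R$, the \emph{flat bid} of $a$ on the first $K'$ units and $0$ on any other unit has $U_0=U^*$.

\textbf{The alternatives.} Let $M=\max\{12,\lceil T^{1/5}\rceil\}$ and $\epsilon=1/(100M^2)$. Divide $R$ into open intervals $R_1,\dots,R_M$ of length $1/(4M)$. Let $\phi_k$ be the symmetric tent function of height $\epsilon$ on $R_k$. Its slope has absolute value $8M\epsilon\le\frac18$. Instance $k$ replaces $F$ by $F+\phi_k$ and keeps $G$. This is still a distribution function, and it is still at least $G$.

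Say that $\bb$ \emph{touches} $k$ if $[l,h]$ meets $R_k$. If it does not, then \eqref{eq:U} shows that its expected utility in instance $k$ equals $U_0(\bb)\le U^*$. The flat bid at the midpoint of $R_k$ earns at least $U^*+\frac34s\epsilon$ there. Let $N_k$ count the rounds whose bid touches $k$. Let $\E_k$ and $\Reg_k$ denote expectation and expected regret in instance $k$, with $k=0$ for the base instance. Then
\begin{equation}\label{eq:regk}
\Reg_k\ge\tfrac34s\epsilon\,(T-\E_kN_k),\qquad k\in[M].
\end{equation}

\textbf{Information.} Fix $\bb$. Exactly one of the following four cases occurs.
\begin{enumerate}
\item $Z>h$. Then $(x,p)=(s,h)$.
\item $l<Z\le h$. Then $x=\#\{j:b_j\ge Z\}$ and $p=Z$.
\item $Z\le l<Y$. Then $(x,p)=(2s,l)$.
\item $Y\le l$. Then $x=\#\{j:b_j\ge Y\}$. The price is $Y$, except that it is $b_K$ when $\kappa=1$ and $x=K$.
\end{enumerate}
So the feedback is a function of the signal that names the case and reports $Z$ in case 2 and $Y$ in case 4. In the base instance, cases 1 and 3 have probabilities $1-F(h)$ and $F(l)-G(l)$. Instance $k$ changes them by $-\phi_k(h)$ and $\phi_k(l)$, changes the density in case 2 by $\phi_k'$, and leaves case 4 unchanged. Wherever a change is nonzero, the new values in cases 1, 3 and 2 are at least $\frac12$, $\frac18$ and $\frac18$, respectively.

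Bounding relative entropy by the $\chi^2$ divergence, the one-round relative entropy of instance $0$ with respect to instance $k$ is at most
\begin{equation}\label{eq:kl}
2\phi_k(h)^2+8\phi_k(l)^2+8\int_l^h(\phi_k')^2
\le10\epsilon^2\,\ind{\bb\text{ touches }k}+512M^2\epsilon^2\,\bigl|[l,h]\cap R_k\bigr| .
\end{equation}

\textbf{Regret Analysis.} Let $\sigma=\E_0\sum_t(h_t-l_t)$. If $\sigma\ge T/M^2$, then \eqref{eq:cost} gives $\Reg_0\ge sT/(8M^2)$.

Suppose instead that $\sigma<T/M^2$. A bid touches at most $2+4M(h-l)$ indices, so $\sum_k\E_0N_k\le2T+4M\sigma\le3T$. Let $D_k$ be the relative entropy of the whole history in instance $0$ with respect to instance $k$. The chain rule and \eqref{eq:kl} give $\sum_kD_k\le542\epsilon^2T$. By Pinsker's and Jensen's inequalities,
\[
\frac1M\sum_{k=1}^M\E_kN_k\le\frac{3T}M+T\sqrt{\frac{271\epsilon^2T}M}\le\frac T4+T\sqrt{\frac{271}{10^4}}\le\frac T2,
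\]
where we used $M^5\ge T$. By \eqref{eq:regk}, some $k$ has $\Reg_k\ge\frac38s\epsilon T$.

In both cases, some instance has expected regret $\gtrsim KT/M^2\gtrsim KT^{3/5}$. Some realization of its competing bids then has at least this regret. \qed

\subsection{Proof of Theorem~\ref{thm:poa}}

Fix a bidder $i$. Let $U_i$ be their expected utility plus $\varepsilon_i$, and let $B_j=\E\beta_j$ for the competing bids that they face.

The top $K$ competing bids consist of $x_i$ losing bids, each at most $p$, and the winning bids of the other bidders. By no overbidding, the latter sum to at most the value that those bidders receive. Hence
\begin{equation}\label{eq:budget}
U_i+\sum_{j=1}^KB_j\le S+\varepsilon_i .
\end{equation}

The deviation $\vv_i^{[0]}$ shows that $U_i\ge0$. Under the deviation $\vv_i^{[q]}$ with $q\ge1$, at most $K$ bids exceed $\beta_q$, so the price is at most $\beta_q$. Every unit won has nonnegative surplus, and every unit $j\le q$ that is lost has $v_{i,j}\le\beta_q$. Therefore
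\begin{equation}\label{eq:dev}
W_i(q)-U_i\le qB_q .
\end{equation}

Let $o_i$ be the number of units that $i$ receives in an optimal allocation, and suppose $o_i\ge1$. For real $z\in(0,o_i]$, concavity of $W_i$ and \eqref{eq:dev} with $q=\lceil z\rceil$ give $W_i(o_i)/o_i\le U_i/z+B_{\lceil z\rceil}$. Integrate over $z\in[(1-1/\rho)o_i,\,o_i]$ and multiply by $\rho$. By the definition of $\rho$, we obtain a smoothness inequality of the kind used by \citet{keijzer}:
\begin{equation}\label{eq:smooth}
W_i(o_i)-U_i\le\rho\Bigl(U_i+\sum_{j=1}^{o_i}B_j\Bigr).
\end{equation}

Now add $o_i/K$ times \eqref{eq:smooth} to $1-o_i/K$ times \eqref{eq:dev} with $q=o_i$. Since $\rho\ge1$ and $B_j$ is nondecreasing in $j$, \eqref{eq:budget} gives
\[
W_i(o_i)-U_i\le\frac{\rho\,o_i}K\Bigl(U_i+\sum_{j=1}^{o_i}B_j+(K-o_i)B_{o_i}\Bigr)\le\frac{\rho\,o_i}K\,(S+\varepsilon_i).
\]
The resulting bound also holds when $o_i=0$. Summing over $i$, with $\sum_io_i\le K$ and $\sum_iU_i\le S+\sum_i\varepsilon_i$, proves the theorem. \qed

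\end{document}
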